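\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\E{\mathbb E}\def\En{\mathcal E}
\def\nnz{\mathrm{nnz}}\def\poly{\mathrm{poly}}\def\TV{\mathrm{TV}}

\title{Fast simulation of all i.i.d.\ sketches\\
via universal intermediate hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be an $n\times d$ matrix with $n\gg d$, and let $S$ be a random
$m\times n$ matrix whose columns are drawn independently from an arbitrary
distribution. Computing the sketch $SX$ directly takes $m$ operations per
non-zero entry of $X$. We show that one addition per entry is enough to
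reproduce its distribution. Our algorithm adds each row of $X$ into one random
cell of a table with $\poly(m,d,\log(n/\delta))/\delta$ cells, and then applies
a small random linear map to the table. The table does not depend on the
distribution being simulated. The output is within total variation distance
$\delta$ of $SX$, both for integer sketches of integer matrices with
polynomially bounded entries, and for smooth sketches of real matrices, such as
Cauchy and $p$-stable sketches. A guarantee of this kind was known for Gaussian
sketches. It follows that a single hashing table is \emph{universal}: up to a
polynomial overhead, it solves every problem about the multiset of non-zero rows
that any linear sketch can solve. The proof rests on a smoothness bound for sums
of independent elements of a finite abelian group, which depends on the
logarithm of the size of the group and not on the number of summands. We also
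show that the factor $1/\delta$ in the size of the table is necessary.
\end{abstract}

\section{Introduction}\label{s:intro}

A linear sketch replaces a tall matrix $X\in\R^{n\times d}$ by $SX$, where $S$
is a random $m\times n$ matrix and $m\ll n$. The easiest sketches to design and
analyze are dense, with i.i.d.\ columns whose distribution is chosen to suit the
task. Examples include:
\begin{enumerate}
\item \textit{Least squares and dimension reduction}
  \citep{achlioptas,sarlos}: Gaussian or random sign entries.
\item \textit{Robust regression and $\ell_p$ norms} \citep{indyk,sw}: Cauchy or
  $p$-stable entries.
\item \textit{Statistics of data streams} \citep{ams,cc}: random signs for the
  second moment, skewed stable entries for the entropy.
\end{enumerate}
Applying a dense sketch takes time $m\cdot\nnz(X)$, where $\nnz(X)$ counts the
non-zero entries. A large literature removes the factor $m$, one task at a time,
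by designing a sparse sketch and redoing the analysis
\citep[e.g.,][]{tz,knpw,cw13,mm,wz,cw15,ww}.

\citet{derezinski} took a different route to input sparsity time for
determinantal point processes. He first reduces $X$ to $\poly(d)$ rows with an
\emph{intermediate} distribution and then runs a slow sampler on those rows. The
intermediate step is designed so that the output still has the target
distribution, and so nothing has to be analyzed again. \citet{kpw} had found an
approximate reduction of this type for Gaussian sketches. Both arguments use
explicit formulas for the target. We ask which sketches admit an intermediate
step at all, and find that every i.i.d.\ sketch does, with the same intermediate
step for all of them. Specifically, we give:
\begin{enumerate}
\item a simulation of any sketch with i.i.d.\ columns, up to error $\delta$, by
  an oblivious sketch that is applied in time
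  $O(\nnz(X))+\poly(m,d,\log(n/\delta))/\delta$;
\item a single sketch, changing at most one counter per entry of $X$, that can
  replace every linear sketch (i.i.d.\ or not) in problems that depend only on
  the multiset of non-zero rows.
\end{enumerate}

The intermediate sketch is a table with $L$ levels of $B$ cells each. Every row
of $X$ independently picks cell $(l,b)$ with probability $2^{-l}/B$ and is added
to that cell. With the remaining probability $2^{-L}$ it is discarded. We write
the table as $HX$, where $H\in\{0,1\}^{LB\times n}$ has at most one non-zero in
each column. For a given column distribution $\mu$ we construct a random matrix
$W$, independent of $H$ and $X$, such that
\begin{align*}
\underbrace{W}_{\text{depends on }\mu}\ \cdot
\underbrace{HX}_{\text{does not depend on }\mu}
\quad\text{has nearly the same distribution as}\quad SX.
\end{align*}

The matrix $WH$ draws all of its $n$ columns from a small pool, the columns of
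$W$. Filling the pool with independent samples from $\mu$ fails for two reasons.
It misses rare columns, which dominate a Cauchy sketch. It also has slightly the
wrong mean, and this error is multiplied by $n$. For integer sketches there are
many such means, because the columns may nearly satisfy congruences whose
residuals accumulate. We deal with both problems by writing $\mu$ as an average
of sparse distributions $\lambda$ whose Fourier coefficients satisfy
\begin{align*}
|\hat\lambda(\chi)-\hat\mu(\chi)|\ \le\ K\big(1-|\hat\mu(\chi)|^2\big)
\qquad\text{for every character }\chi.
\end{align*}
Our main estimate says that a sketch is insensitive to such perturbations. If
$F(\nu)$ is the distribution of the sketch when its columns are drawn from
$\nu$, and the sketch takes values in a finite abelian group $G$, then
\begin{align*}
\Big\|\frac{d^2}{dt^2}F\big(\mu+t(\lambda-\mu)\big)\Big|_{t=0}\Big\|_1
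\ =\ O\big(K^2\log^2|G|\big),\qquad\text{for every $n$ and every $X$.}
\end{align*}
The second derivative is a sum over pairs of rows. We bound the contribution of
each row by the information that the sketch carries about its column, and these
amounts of information sum to at most $\log|G|$.

Section~\ref{s:background} reviews related work. Section~\ref{s:main} contains
the algorithm, the main result (Theorem~\ref{t:main}) and its application to
universal sketching. Section~\ref{s:sparse} constructs the sparse distributions,
and Sections~\ref{s:correctness} and~\ref{s:distortion} contain the analysis.

\section{Background and related work}\label{s:background}

\textbf{Setting} \ We write $[n]=\{1,\dots,n\}$, and $x_i^\top$ for the $i$th
row of $X$. An \emph{i.i.d.\ sketch} is $SX=\sum_i\xi_ix_i^\top$, where
$\xi_1,\dots,\xi_n$ are independent samples from a distribution $\mu$ on $\R^m$.
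The entries within a column may be dependent. A sketch is \emph{oblivious} if it
is drawn without looking at $X$. We count arithmetic operations, and treat the
choice of a cell for each row as a fully random hash function evaluated in
constant time.

\subsection{Previous simulations of dense sketches}

The closest result is that of \citet{kpw}. They apply a CountSketch, which adds
each row with a random sign to one of $B$ uniformly random cells, followed by an
$m\times B$ Gaussian matrix. For $B=O(d^2\sqrt m\log^4(n)/\delta)$ the outcome
is within total variation distance $\delta$ of a Gaussian sketch. The same
recipe fails for other targets. If $X$ is the all-ones vector, its Cauchy sketch
has scale $n$, whereas the Cauchy sketch of its CountSketch has scale
$O(\sqrt{nB})$. \citet{gaussianization} showed that a sketch sparsified with
leverage scores is close in total variation to \emph{some} sub-gaussian design,
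which is not prescribed in advance. Table~\ref{tab:compare} summarizes these
results. Our polynomial is larger than theirs, and we do not improve the running
time in the Gaussian case.

\begin{table}[h]
\centering
\begin{tabular}{r||l|l}
& target & intermediate step\\ \hline\hline
\citet{kpw} & Gaussian sketch & oblivious\\
\citet{derezinski} & determinantal point process & depends on $X$\\
\citet{gaussianization} & some sub-gaussian design & depends on $X$\\ \hline
\textbf{this paper} & any i.i.d.\ sketch & oblivious, same for all targets
\end{tabular}
\caption{Distributional guarantees in input sparsity time.}\label{tab:compare}
\end{table}

\subsection{Universal sketches for data streams}

Our table is not new. It has the layout of the distinct elements sketch of
\citet{fm}, with counters in place of bits, and hashing at geometric sampling
rates has been a standard tool since \citet{iw}. Sketches of this type are known
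to handle broad classes of sums $\sum_if(x_i)$ \citep{bo,bcwy} and symmetric
norms \citep{bbcky}. \citet{wang} conjectured that a Poissonized relative of the
table can estimate every tractable sum $\sum_if(x_i)$.
Corollary~\ref{c:universal} proves a statement of this kind for our table, with
tractability meaning the existence of a small linear sketch, and it is not
restricted to sums or norms. Linear sketches in turn capture all turnstile
streaming algorithms that are correct on arbitrarily long streams \citep{lnw},
although not all algorithms for restricted streams \citep{kp}.

\subsection{Sources of the techniques}

Approximating a distribution on a group by a sparse one is the problem of Cayley
graph sparsification \citep{kps,hlmpz}. Our notion of closeness is the singular
value approximation of \citet{appsv}, written for abelian groups. Those works
give spectral guarantees, whereas we need total variation. The greedy selection
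in Lemma~\ref{l:greedy} is the dissociated set argument familiar from
\citet{chang}, whose lemma was applied to linear sketches by \citet{hly}.
Controlling translates of a random walk by entropy increments is a known method
in geometric group theory \citep{bdky,ozawa}. Splitting a sum into halves to
bound a second difference is standard in Stein's method \citep{bx}, and our
final interpolation follows Lindeberg's replacement method.

\section{Main result}\label{s:main}

Algorithm~\ref{alg:main} has a preprocessing step, which reads $X$ but not
$\mu$, and a sampling step, which reads $\mu$ and the table but not $X$. We
state it for integer sketches. For real ones, $\mu$ is first rounded, and in
part~3 of Theorem~\ref{t:main} a small smoothing term is added to $W$ (see
Appendix~\ref{a:real}).

\begin{algorithm}[H]
\caption{Simulating an i.i.d.\ sketch}\label{alg:main}
\begin{algorithmic}[1]
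\STATE \textbf{input:} matrix $X$, column distribution $\mu$, parameters $L,B,R$
\STATE add each row of $X$ to cell $(l,b)\in[L]\times[B]$ with probability
  $2^{-l}/B$, obtaining $HX$
\STATE draw independent sparse components $\lambda_1,\dots,\lambda_R$ of $\mu$,
  and let $\mu'=\frac1R\sum_r\lambda_r$ \hfill(Lemma~\ref{l:sparse})
\STATE give each cell $c$ an atom $w_c$ of $\mu'$, so that the cells given $v$
  have total probability at most $\mu'(v)$ \hfill(Lemma~\ref{l:cells})
\RETURN $WHX$, where $W$ has columns $w_c$
\end{algorithmic}
\end{algorithm}

\begin{definition}[total variation]
For random variables $Y,Y'$, or their distributions, let
$\TV(Y,Y')=\sup_E|\Pr(Y\in E)-\Pr(Y'\in E)|$.
\end{definition}

\begin{theorem}\label{t:main}
There is an absolute constant $C$ such that the following holds. Let
$\delta,\eta\in(0,1)$, let $M\ge2$ be an integer, and let $H$ have parameters
\begin{align*}
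L\ \ge\ \log_2\frac{40n}\delta,\qquad
B\ \ge\ \frac C\delta\,(m+d)^7d^2\log^7\frac{nmdM}{\delta\eta}.
\end{align*}
Let $S\in\R^{m\times n}$ have i.i.d.\ columns distributed as $\xi\sim\mu$, where
$\Pr(\|\xi\|_\infty>M)\le\delta/(20n)$. In each case below there is a random
$W\in\R^{m\times LB}$, independent of $H$ and not depending on $X$, with the
stated property.
\begin{enumerate}
\item If $\mu$ is supported on $\{-M,\dots,M\}^m$, then $\TV(WHX,SX)\le\delta$
  for every $X\in\{-M,\dots,M\}^{n\times d}$.
\item If $\mu$ is arbitrary, then for every $X\in\R^{n\times d}$ one can couple
  $S$ with $(W,H)$ so that, with probability at least $1-\delta$,
  \[\|(WHX-SX)\beta\|_2\le\eta\,\|X\beta\|_2\qquad\text{for all }\beta\in\R^d.\]
\item If $\TV(\xi,\xi+z)\le M\|z\|_2$ for all $z\in\R^m$, then
  $\TV(WHX,SX)\le\delta$ for every $X\in\R^{n\times d}$.
\end{enumerate}
Computing $HX$ takes time $O(\nnz(X)+LBd)$, and multiplying it by $W$ takes time
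$O(mLBd)$.
\end{theorem}

Part~3 applies, with $M=\poly(nm/\delta)$, to i.i.d.\ entries from any fixed
density of bounded variation that has a finite moment of some positive order.
This includes Gaussian, Cauchy, $p$-stable and exponential entries. The
tolerance $\eta$ in part~2 cannot be dropped, since for a discrete $\mu$ and a
generic real $X$ the product $SX$ determines $S$. The next result shows that the
distortion $\delta$ cannot be removed either.

\begin{proposition}\label{p:lower}
Let $k\ge2$, $m=2k$ and $0<\delta\le1/108$. There is a distribution $\mu$ on
integer vectors with entries $O(m^2/\delta)$ such that the following holds for
every $L$. If some randomized procedure, linear or not, maps $HX$ to an output
within total variation distance $\delta$ of $SX$ for all
$X\in\{0,1,2\}^{k\times1}$, then $B\ge k(k-1)/(72\delta)$.
\end{proposition}

Theorem~\ref{t:main} has two limitations. First, it concerns the distribution of
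$SX$ and not that of the pair $(S,SX)$. Second, its running time does not
include drawing $W$. That requires a list of sparse components of $\mu$, which
is computed once and serves all inputs. For a general $\mu$ our construction of
the list takes exponential time. For independent entries it takes time
$\poly(nmdM/(\delta\eta))$ (Appendix~\ref{a:draw}), and for random signs no list
is needed (Corollary~\ref{c:signs}).

We prove part~1 of Theorem~\ref{t:main} in Section~\ref{s:correctness}, as a
special case of a statement about finite abelian groups (Theorem~\ref{t:group}).
Parts~2 and~3 are reduced to part~1 in Appendix~\ref{a:real}, and
Proposition~\ref{p:lower} is proved in Appendix~\ref{a:lower}.

\subsection*{Application: one sketch for all label-invariant problems}

A \emph{problem} assigns a set of correct answers to every matrix with $d$
columns and entries in $\{-M,\dots,M\}$. We call it \emph{label-invariant} if
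this set depends only on the multiset of non-zero rows. Approximating a
frequency moment, the entropy or a symmetric norm is label-invariant. So are
computing the rank, and regression under any loss that is summed over the rows
and vanishes at zero.

An \emph{$s$-bit linear sketch for $N$ rows} is a random pair
$(\Lambda,\mathrm{dec})$. Here $\Lambda$ is an additive map from
$\Z^{N\times d}$ to some abelian group that takes at most $2^s$ values on
$\{-M,\dots,M\}^{N\times d}$, and $\mathrm{dec}$ maps these values to answers.
The decoder may depend on $\Lambda$. The sketch has \emph{error} $\epsilon$ if
for every input $X$ the answer $\mathrm{dec}(\Lambda(X))$ is correct with
probability at least $1-\epsilon$. No independence is assumed.

\begin{corollary}\label{c:universal}
Suppose that a label-invariant problem has an $s$-bit linear sketch with error
$\epsilon$ for $N=\lceil n^2/\delta\rceil$ rows. Then on inputs with $n$ rows it
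can be solved from $HX$ alone with error $\epsilon+2\delta$, where
$L=\lceil\log_2(4n/\delta)\rceil$ and $B=\poly(s,d,\log(nM))/\delta$.
\end{corollary}
\begin{proof}
Condition on $(\Lambda,\mathrm{dec})$. Apply the greedy selection of
Lemma~\ref{l:greedy} to the images under $\Lambda$ of the $Nd$ standard basis
matrices. The subset sums of the kept elements are distinct values of $\Lambda$
on $0/1$ matrices, so at most $s$ elements are kept. Every image is a
$\{-1,0,1\}$-combination of them. Hence there are
$Q_1,\dots,Q_N\in\{-1,0,1\}^{s\times d}$ such that $\Lambda(X')$ is a function
of $\sum_jQ_jx'_j\in\Z^s$.

Draw labels $j_1,\dots,j_n$ independently and uniformly from $[N]$, and let
$Y=\sum_iQ_{j_i}x_i$. The vector $Y$ is determined by its residue modulo
$q=2ndM+1$. By Theorem~\ref{t:group} with $A=\Z_q^{s\times d}$ and $G=\Z_q^s$,
it can be simulated from $HX$ to total variation distance $\delta$. With
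probability at least $1-\delta$ the labels are distinct. In that case $Y$
determines $\Lambda(X')$, where $X'$ has $x_i^\top$ in row $j_i$ and zeros
elsewhere. The matrix $X'$ has the same correct answers as $X$, and it is
independent of $(\Lambda,\mathrm{dec})$. So decoding the simulated vector fails
with probability at most $\epsilon+2\delta$.
\end{proof}

The table is itself a linear sketch with $O(LBd\log(nM))$ bits. Thus, for
$M=\poly(n)$ and polylogarithmic $d$, a label-invariant problem has a linear
sketch of polylogarithmic size if and only if it can be solved from a table of
polylogarithmic size, up to an arbitrarily small constant change in the error.
In a data stream each update changes at most one counter of the table, and the
problem may be chosen after the stream has ended.

Random labels also turn any oblivious subspace embedding into an input sparsity
time embedding of the same dimension. Let $1\le p\le\infty$, and let $S_0$ be a
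random $m\times N$ matrix with entries in $[-M,M]$. Suppose that for each
$X'\in\R^{N\times d}$, with probability $1-\epsilon$, we have
$\|X'\beta\|_p\le\|S_0X'\beta\|_p\le D\|X'\beta\|_p$ for all $\beta$. Given
$S_0$, let $\mu$ be uniform over its columns, and apply part~2 of
Theorem~\ref{t:main} with tolerance $\eta/\sqrt{mn}$. Then for each
$X\in\R^{n\times d}$, with probability $1-\epsilon-2\delta$,
\begin{align*}
(1-\eta)\|X\beta\|_p\ \le\ \|WHX\beta\|_p\ \le\ (D+\eta)\|X\beta\|_p
\qquad\text{for all }\beta.
\end{align*}
We leave open the exact price of universality. For $d=1$, our results place the
exponent of $m$ in $B$ between $2$ and $7$.

\section{Sparse components of a distribution}\label{s:sparse}

From now on $A$ and $G$ are finite abelian groups. The columns lie in $A$ and
the sketch lies in $G$. We set
\[a=\max\{1,\log_2|A|\},\qquad h=\ln|G|.\]
A character $\chi$ of $A$ is a homomorphism to the unit circle, and there are
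$|A|$ of them. For a signed measure $\nu$ on $A$ let
$\hat\nu(\chi)=\sum_v\nu(v)\chi(v)$. If $\nu$ is a distribution, then
$V_\nu(\chi)=1-|\hat\nu(\chi)|^2$ is the variance of $\chi$ under $\nu$.

\begin{definition}
For $K\ge1$, a distribution $\lambda$ on $A$ is \emph{$K$-close} to $\mu$ if
$|\hat\lambda(\chi)-\hat\mu(\chi)|\le K\,V_\mu(\chi)$ for every character $\chi$.
\end{definition}

A point mass at a random sample from $\mu$ deviates by $\sqrt{V_\mu(\chi)}$ in
root mean square, which is far too much when the variance is small. We will see
that matching only $a$ well chosen Fourier coefficients repairs all of them.

\begin{lemma}\label{l:greedy}
Scan a finite sequence in an abelian group, and keep an element if it is not a
$\{-1,0,1\}$-combination of the elements already kept. Then every element is
such a combination of kept elements that come no later than it, and all subset
sums of the kept elements are distinct.
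\end{lemma}
\begin{proof}
The first claim holds by construction. If two different subsets had equal sums,
the last element of their symmetric difference would be a
$\{-1,0,1\}$-combination of earlier kept elements.
\end{proof}

\begin{lemma}\label{l:sparse}
For every distribution $\mu$ on $A$ there is a random distribution $\lambda$
with $\E[\lambda]=\mu$ which always has at most $3a$ atoms, all in the support
of $\mu$, and is always $2a^2$-close to $\mu$.
\end{lemma}
\begin{proof}
Order the characters by non-decreasing $V_\mu$ and apply Lemma~\ref{l:greedy} in
the group of characters. Let $\chi_1,\dots,\chi_k$ be the kept ones. Then
$2^k\le|A|$, so $k\le a$, and
\begin{align}
\text{every $\chi$ equals }\prod_{j\in J}\chi_j^{\pm1}
\text{ for some $J\subseteq[k]$ with }V_\mu(\chi_j)\le V_\mu(\chi)
\text{ for all }j\in J.\label{eq:basis}
\end{align}
Consider the polytope of distributions $\lambda$ on the support of $\mu$ that
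satisfy $\hat\lambda(\chi_j)=\hat\mu(\chi_j)$ for all $j\in[k]$. It is defined
by non-negativity and $2k+1$ real equations, so each vertex has at most
$2k+1\le3a$ atoms. It contains $\mu$, so $\mu$ is the expectation of a random
vertex. It remains to show that every $\lambda$ in the polytope is $2a^2$-close
to $\mu$.

Fix $\chi$ and write it as in \eqref{eq:basis}. For $j\in J$, let $z_j$ be the
factor $\chi_j^{\pm1}$ multiplied by a unit complex number chosen so that
$\E_\mu[z_j]=|\hat\mu(\chi_j)|$. The function $z_j$ has the same mean under
$\lambda$ as under $\mu$. Since $|z_j-1|^2=2-2\,\mathrm{Re}\,z_j$, we get
\[
\E_\lambda|z_j-1|^2=\E_\mu|z_j-1|^2=2\big(1-|\hat\mu(\chi_j)|\big)
\le2V_\mu(\chi_j)\le2V_\mu(\chi).
\]
Write $\prod_jz_j=1+\sum_j(z_j-1)+e$. By telescoping,
$e=\sum_j(z_j-1)(\prod_{l<j}z_l-1)$, so
\[
|e|\le\sum_{l<j}|z_l-1|\,|z_j-1|\le\frac k2\sum_j|z_j-1|^2.
\]
Thus $\E|e|\le k^2V_\mu(\chi)$ under both $\lambda$ and $\mu$. The linear part
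has the same mean under both, and $\prod_jz_j$ is a unit multiple of $\chi$.
Therefore $|\hat\lambda(\chi)-\hat\mu(\chi)|\le2k^2V_\mu(\chi)$.
\end{proof}

We call $\lambda$ a \emph{sparse component} of $\mu$. The next theorem, proved
in Section~\ref{s:distortion}, says that a pool of a few independent components
can stand in for $\mu$. The bound does not depend on $n$.

\begin{theorem}\label{t:pool}
Let $\lambda_1,\dots,\lambda_R$ be independent random distributions on $A$, each
with expectation $\mu$ and always $K$-close to $\mu$. Let $\xi_1,\dots,\xi_n$ be
i.i.d.\ from $\mu$. Given $\mu'=\frac1R\sum_r\lambda_r$, let
$\xi_1',\dots,\xi_n'$ be i.i.d.\ from $\mu'$. Then for any fixed homomorphisms
$\phi_1,\dots,\phi_n:A\to G$, the unconditional distributions satisfy
\begin{align*}
\TV\Big(\sum_i\phi_i(\xi_i'),\ \sum_i\phi_i(\xi_i)\Big)\ \le\
\frac{1600K^2h^2}{R}+4|A|\exp\Big(-\frac R{256K^2}\Big).
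\end{align*}
\end{theorem}

For random signs the components can be written down directly. This gives a
discrete counterpart of the theorem of \citet{kpw}, proved in
Appendix~\ref{a:draw}.

\begin{corollary}\label{c:signs}
Let $S\in\{\pm1\}^{m\times n}$ and $S'\in\{\pm1\}^{m\times R}$ be uniformly
random, and let $\Pi$ be an independent CountSketch with $R$ cells. For some
$R=O(m^4d^2\log^2(nM)/\delta)$ we have $\TV(S'\Pi X,SX)\le\delta$ for every
$X\in\{-M,\dots,M\}^{n\times d}$.
\end{corollary}

\section{Correctness of Algorithm \ref{alg:main}}\label{s:correctness}

The pool $\mu'$ has few atoms, but their probabilities depend on $\mu$, while
the probabilities of the cells are fixed in advance. The geometric levels allow
us to match the two.

\begin{lemma}\label{l:cells}
Let $\mu'$ have at most $B$ atoms. One can give each cell $c\in[L]\times[B]$ an
atom $w_c$ so that, for every $v$, the cells with $w_c=v$ have total probability
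at most $\mu'(v)$.
\end{lemma}
\begin{proof}
Process the cells level by level, and subtract the probability of each cell from
the remaining mass of its atom. When a cell of level $l$ is reached, the total
remaining mass exceeds $2^{-l}$. So some atom has remaining mass at least
$2^{-l}/B$, and we give that atom to the cell.
\end{proof}

\begin{theorem}\label{t:group}
Let $\langle\cdot,\cdot\rangle:A\times\Z^d\to G$ be additive in each argument,
and let $\xi_1,\dots,\xi_n$ be i.i.d.\ from a distribution $\mu$ on $A$. Suppose
that $L\ge\log_2(4n/\delta)$ and $B\ge C'a^5(h^2+a)/\delta$ for a large absolute
constant $C'$. Then there are random elements $w_c$ of the support of $\mu$,
independent of $H$, such that for every $X\in\Z^{n\times d}$,
\[
\TV\Big(\sum_c\big\langle w_c,(HX)_c\big\rangle,\
\sum_i\langle\xi_i,x_i\rangle\Big)\le\delta.
\]
\end{theorem}
\begin{proof}
Let $K=2a^2$ and
$R=\lceil3200K^2h^2/\delta+256K^2\ln(16|A|/\delta)\rceil$. Let $\mu'$ be the
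average of $R$ independent components from Lemma~\ref{l:sparse}. It has at most
$3aR\le B$ atoms, so Lemma~\ref{l:cells} provides the elements $w_c$.

If row $i$ picks cell $c$, set $\xi_i'=w_c$. If row $i$ is discarded, draw
$\xi_i'$ from the mass of $\mu'$ left over in Lemma~\ref{l:cells}, normalized.
This leftover mass equals the discarding probability $2^{-L}$. Hence, given
$\mu'$, the $\xi_i'$ are i.i.d.\ from $\mu'$. Except with probability
$n2^{-L}\le\delta/4$ no row is discarded, and then additivity gives
\[\sum_c\langle w_c,(HX)_c\rangle=\sum_i\langle\xi_i',x_i\rangle.\]
By Theorem~\ref{t:pool} with $\phi_i=\langle\cdot,x_i\rangle$, the right side is
within total variation distance $\delta/2+\delta/4$ of
$\sum_i\langle\xi_i,x_i\rangle$.
\end{proof}

Part~1 of Theorem~\ref{t:main} follows by taking $q=2nM^2+1$, $A=\Z_q^m$,
$G=\Z_q^{m\times d}$ and $\langle v,x\rangle=vx^\top$. Each $w_c$ is the residue
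of a unique vector in the support of $\mu$, and these vectors are the columns of
$W$. Every column of $WH$ is such a vector or zero. So both $SX$ and $WHX$ have
entries in $[-nM^2,nM^2]$ and are determined by their residues. Finally,
$a^5(h^2+a)=O(m^7d^2\log^7q)$.

\section{Distortion caused by the pool}\label{s:distortion}

We now prove Theorem~\ref{t:pool}. Norms and inner products of functions on $G$
use the counting measure, and $*$ denotes convolution. For a homomorphism
$\phi:A\to G$ and a function $u:G\to\R$, let $u_v(y)=u(y-\phi(v))$. We write
$\phi\Delta$ for the image of a signed measure $\Delta$ under $\phi$, so that
$\phi\Delta*u=\sum_v\Delta(v)u_v$. For a distribution $\nu$ on $A$ and
independent $v,v'\sim\nu$, define the \emph{energy}
\begin{align}
\En_{\phi,\nu}(u)=\tfrac12\E\|u_v-u_{v'}\|_2^2
=\E\big\|u_v-\E[u_v]\big\|_2^2
=\sum_\theta|\hat u(\theta)|^2\,V_\nu(\theta\circ\phi).\label{eq:energy}
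\end{align}
Here $\hat u(\theta)$ are the coefficients of $u$ in the orthonormal basis of
normalized characters of $G$. This basis diagonalizes convolution with
$\phi\Delta$, with eigenvalues of modulus $|\hat\Delta(\theta\circ\phi)|$.

If $\rho$ is a distribution on $G$, a typical translation moves it by at most
about $\En(\sqrt\rho)^{1/2}$ in $\ell_1$. The key lemma shows that replacing
$\mu$ by a close distribution costs only the square of this amount, provided
that two independent summands are available for smoothing.

\begin{lemma}\label{l:second}
Let $\lambda$ be $K$-close to $\mu$, let $\Delta=\lambda-\mu$ and
$\En=\En_{\phi,\mu}$. For any distributions $\rho,\rho'$ on $G$,
\[
\|\phi\Delta*\rho*\rho'\|_1\ \le\ 8K\,\En(\sqrt\rho)+2K\,\En(\sqrt{\rho'}).
\]
\end{lemma}
\begin{proof}
By closeness, \eqref{eq:energy} and the Cauchy--Schwarz inequality, all
functions $u,u'$ satisfy
\begin{align}
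|\langle u,\phi\Delta*u'\rangle|\le K\sqrt{\En(u)\En(u')}.\label{eq:cs}
\end{align}
Let $g=\sqrt\rho$, $g'=\sqrt{\rho'}$ and $\bar g=\E_\mu[g_v]$. Then
$\|g\|_2=\|g'\|_2=1$ and $\|\bar g\|_2\le1$. Also $\En(\bar g)\le\En(g)$, by the
last expression in \eqref{eq:energy}.

Choose $f_0:G\to[-1,1]$ with
$\langle f_0,\phi\Delta*\rho*\rho'\rangle=\|\phi\Delta*\rho*\rho'\|_1$, and let
$f(y)=\sum_z\rho'(z)f_0(y+z)$. Then $|f|\le1$, and for all $v,v'\in A$,
\begin{align}
\|f_v-f_{v'}\|_\infty\le\|\rho'_v-\rho'_{v'}\|_1\le2\|g'_v-g'_{v'}\|_2.
\label{eq:lip}
\end{align}
Since $g_v^2=(g_v-\bar g)^2+2\bar gg_v-\bar g^2$ and $\Delta$ has total mass
zero,
\begin{align}
\|\phi\Delta*\rho*\rho'\|_1=\sum_v\Delta(v)\langle f,g_v^2\rangle
=\sum_v\Delta(v)\big\langle f,(g_v-\bar g)^2\big\rangle
+2\langle f\bar g,\phi\Delta*g\rangle.\label{eq:split}
\end{align}
The first term is at most
$\E_\lambda\|g_v-\bar g\|_2^2+\E_\mu\|g_v-\bar g\|_2^2$. Because
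$\|g_v\|_2=1$ for every $v$, this equals
$2\En(g)-2\langle\bar g,\phi\Delta*g\rangle$. By \eqref{eq:cs} it is at most
$(2+2K)\En(g)\le4K\En(g)$.

For the second term, write
$(f\bar g)_v-(f\bar g)_{v'}=f_v(\bar g_v-\bar g_{v'})+(f_v-f_{v'})\bar g_{v'}$.
By \eqref{eq:lip}, the $\ell_2$ norm of this function is at most
$\|\bar g_v-\bar g_{v'}\|_2+2\|g_v'-g'_{v'}\|_2$. Minkowski's inequality gives
$\sqrt{\En(f\bar g)}\le\sqrt{\En(g)}+2\sqrt{\En(g')}$. So by \eqref{eq:cs} the
second term of \eqref{eq:split} is at most
\[
2K\Big(\En(g)+2\sqrt{\En(g)\En(g')}\Big)\le4K\En(g)+2K\En(g').\qedhere
\]
\end{proof}

Next we show that the rows smooth one another. Fix a distribution $\nu$ on $A$
and let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ from $\nu$. For $I\subseteq[n]$ let
$\rho_I$ be the distribution of $Y_I=\sum_{i\in I}\phi_i(\zeta_i)$. For
$i\notin I$ let $e_i(I)=\En_{\phi_i,\nu}(\sqrt{\rho_I})$.

\begin{lemma}\label{l:entropy}
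For every $J\subseteq[n]$ we have $\sum_{i\in J}e_i(J\setminus\{i\})\le h$.
\end{lemma}
\begin{proof}
Fix $i\in J$ and let $g=\sqrt{\rho_{J\setminus\{i\}}}$, with translates taken
through $\phi_i$. Then $g_v^2$ is the distribution of $Y_J$ given $\zeta_i=v$.
The mean minimizes the expected squared distance, and
$\|\sqrt p-\sqrt{p'}\|_2^2\le\mathrm{KL}(p\,\|\,p')$ for all distributions
$p,p'$. Hence
\[
e_i(J\setminus\{i\})\le\E_{v\sim\nu}\|g_v-\sqrt{\rho_J}\|_2^2
\le\E_{v\sim\nu}\,\mathrm{KL}(g_v^2\,\|\,\rho_J)=\mathrm I(\zeta_i;Y_J),
\]
the mutual information in nats. The $\zeta_i$ are independent, so subadditivity
of conditional entropy gives
$\sum_{i\in J}\mathrm I(\zeta_i;Y_J)\le\mathrm I\big((\zeta_i)_{i\in J};Y_J\big)
\le\ln|G|$.
\end{proof}

Let $F(\nu)=\phi_1\nu*\dots*\phi_n\nu$ be the distribution of the whole sum. It
is a polynomial in $\nu$, and we can now bound its second derivative.

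\begin{lemma}\label{l:smooth}
Let $\lambda$ be $K$-close to $\mu$ and let $\Delta=\lambda-\mu$. If $\nu$ is a
distribution with $V_\nu(\chi)\ge V_\mu(\chi)/2$ for all $\chi$, then
\[\Big\|\frac{d^2}{dt^2}F(\nu+t\Delta)\Big|_{t=0}\Big\|_1\le6400K^2h^2.\]
\end{lemma}
\begin{proof}
The derivative equals
$\sum_{i\ne j}\phi_i\Delta*\phi_j\Delta*\rho_{[n]\setminus\{i,j\}}$, summed over
ordered pairs. Fix a pair, and assign each of the other indices independently
and uniformly to one of four sets $I_1,\dots,I_4$. Then
$\rho_{[n]\setminus\{i,j\}}=\rho_{I_1}*\rho_{I_2}*\rho_{I_3}*\rho_{I_4}$. By
\eqref{eq:energy} we have $\En_{\phi,\mu}\le2\En_{\phi,\nu}$ for every $\phi$.
So Lemma~\ref{l:second} gives
\begin{align*}
\|\phi_i\Delta*\phi_j\Delta*\rho_{[n]\setminus\{i,j\}}\|_1
&\le\|\phi_i\Delta*\rho_{I_1}*\rho_{I_2}\|_1\,
    \|\phi_j\Delta*\rho_{I_3}*\rho_{I_4}\|_1\\
&\le K^2\big(16e_i(I_1)+4e_i(I_2)\big)\big(16e_j(I_3)+4e_j(I_4)\big).
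\end{align*}
By symmetry of the four sets, the right side has expectation
$400K^2\,\E[e_i(I_1)e_j(I_3)]$.

Now partition all of $[n]$ into $J_1,\dots,J_4$ in the same way. The event
$\{i\in J_1,\,j\in J_3\}$ has probability $1/16$ and is independent of the
assignment of the other indices. Therefore
\[
\sum_{i\ne j}\E\big[e_i(I_1)e_j(I_3)\big]
=16\,\E\Big[\sum_{i\in J_1}e_i(J_1\setminus\{i\})
\sum_{j\in J_3}e_j(J_3\setminus\{j\})\Big]\le16h^2,
\]
where the last step is Lemma~\ref{l:entropy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pool}]
We must bound $\frac12\|\E[F(\mu')]-F(\mu)\|_1$. We may assume $R\ge8K$, since
otherwise the claimed bound exceeds one. Introduce the components one at a time:
\[
\Delta_r=\lambda_r-\mu,\qquad\nu_r=\mu+\frac1R\sum_{l\le r}\Delta_l.
\]
Each $\nu_r$ is a distribution, with $\nu_0=\mu$ and $\nu_R=\mu'$. Call $\nu_r$
\emph{good} if $|\hat\nu_r(\chi)-\hat\mu(\chi)|\le V_\mu(\chi)/8$ for all
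$\chi$. Let $\tau$ be the first $r$ for which $\nu_r$ is not good, or $R$ if
there is none.

If $V_\mu(\chi)=0$, then $\hat\Delta_r(\chi)=0$ for all $r$. Otherwise the
variables $\hat\Delta_r(\chi)/V_\mu(\chi)$ are independent and centered, with
modulus at most $K$. Hoeffding's maximal inequality says that the partial sums
of $R$ independent centered variables in $[-K,K]$ reach $x>0$ with probability
at most $\exp(-x^2/(2RK^2))$. We apply it with $x=R/(8\sqrt2)$ to the real and
imaginary parts, with both signs, and take a union bound over $\chi$:
\begin{align}
\Pr(\tau<R)\le4|A|\exp\big(-R/(256K^2)\big).\label{eq:bad}
\end{align}

Suppose that $\tau\ge r$, so that $\nu_{r-1}$ is good. For $0\le t\le1/R$, the
measure $\nu=\nu_{r-1}+t\Delta_r$ lies between $\nu_{r-1}$ and $\nu_r$, so it is
a distribution. It satisfies $|\hat\nu-\hat\mu|\le(1/8+K/R)V_\mu\le V_\mu/4$,
and hence $V_\nu\ge V_\mu-2|\hat\nu-\hat\mu|\ge V_\mu/2$. By Taylor's theorem
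and Lemma~\ref{l:smooth},
\[
F(\nu_r)-F(\nu_{r-1})=\frac1R\,\frac d{dt}F(\nu_{r-1}+t\Delta_r)\Big|_{t=0}+E_r,
\qquad\|E_r\|_1\le\frac{3200K^2h^2}{R^2}.
\]
The first derivative is linear in $\Delta_r$, so its expectation given
$\lambda_1,\dots,\lambda_{r-1}$ is zero. The event $\{\tau\ge r\}$ is determined
by those variables. Multiplying by its indicator, taking expectations and
summing over $r$, we obtain
\[\big\|\E[F(\nu_\tau)]-F(\mu)\big\|_1\le3200K^2h^2/R.\]
Finally, $\|\E[F(\mu')]-\E[F(\nu_\tau)]\|_1\le2\Pr(\tau<R)$, and \eqref{eq:bad}
completes the proof.
\end{proof}

\appendix

\section{Real matrices}\label{a:real}

Let the columns of $U$ be an orthonormal basis of the column span of $X$. Since
$X=U(U^\top X)$, it suffices to prove parts~2 and~3 of Theorem~\ref{t:main} for
$U$. The matrix $U$ appears only in the analysis. Below, $\|\cdot\|$ is the
spectral norm.

\subsection{Arbitrary distributions (proof of Theorem \ref{t:main}, part 2)}

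We use only the weaker tail assumption $n\Pr(\|\xi\|_\infty>M)\le\delta/2$. Let
$\gamma=\eta/(3Mn\sqrt{md})$. Obtain $\tilde S$ from $S$ by replacing with zero
every column that has an entry outside $[-M,M]$, and rounding the other entries
toward zero to multiples of $\gamma$. Round $U$ to $\tilde U$ in the same way.
Then $\tilde S/\gamma$ and $\tilde U/\gamma$ are integer matrices with entries
bounded by $M/\gamma$, and the columns of $\tilde S$ are i.i.d.

Apply part~1 with error $\delta/2$, padding $\tilde U$ with zero columns if
necessary, and multiply the resulting matrix by $\gamma$. This gives a random
$W$ with entries in $[-M,M]$, not depending on $U$, such that
$\TV(WH\tilde U,\tilde S\tilde U)\le\delta/2$. Couple these two discrete
variables optimally, and then draw $S$ and $(W,H)$ from their conditional
distributions. With probability at least $1-\delta$ we have
$WH\tilde U=\tilde S\tilde U$ and no column of $S$ was replaced. In that case
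\begin{align*}
\|WHU-SU\|&\le\|S-\tilde S\|+\big(\|\tilde S\|+\|WH\|\big)\|U-\tilde U\|\\
&\le\gamma\sqrt{mn}+2M\sqrt{mn}\cdot\gamma\sqrt{nd}\ \le\ \eta.
\end{align*}

\subsection{Smooth distributions (proof of Theorem \ref{t:main}, part 3)}

We hide the rounding error of part~2 under a small Gaussian noise, which is
generated from the sketch itself. Let $\Gamma\in\R^{d\times n}$ and
$Z\in\R^{m\times d}$ have independent standard Gaussian entries. For a small
absolute constant $c$, set
\[
\kappa=\frac\delta{5nM\sqrt{md}},\qquad\sigma=\frac\delta{5d^{3/2}},\qquad
\eta'=\frac{c\,\delta\kappa\sigma}{\sqrt{md}}.
\]
Conditioning on $Z,\Gamma$ and applying the smoothness assumption to each column
gives
\begin{align}
\TV(S+\kappa Z\Gamma,\,S)\le nM\kappa\sqrt{md}=\delta/5.\label{eq:noise}
\end{align}

The matrix obtained by stacking $S$ on $\Gamma$ has i.i.d.\ columns in
$\R^{m+d}$. A column has an entry of modulus above
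$M'=\max\{M,\lceil\sqrt{2\ln(40nd/\delta)}\,\rceil\}$ with probability at most
$\delta/(10n)$. So the previous subsection applies with error $\delta/5$ and
tolerance $\eta'$. It gives matrices $W_1,W_2$ and a coupling, which we take
independent of $Z$, such that with probability at least $1-\delta/5$,
\begin{align}
\|W_1HU-SU\|\le\eta',\qquad\|W_2HU-\Gamma U\|\le\eta'.\label{eq:close}
\end{align}
We define $W=W_1+\kappa ZW_2$.

The matrix $\Gamma U$ is standard Gaussian, with $d$ rows and at most $d$
columns. If its least singular value is below $\sigma$, then some column is
within distance $\sigma\sqrt d$ of the span of the others. This has probability
at most $d^{3/2}\sigma=\delta/5$.

Condition on everything except $Z$. Suppose that \eqref{eq:close} holds and that
the least singular value is at least $\sigma$. Then $WHU$ and
$(S+\kappa Z\Gamma)U$ both have independent Gaussian rows. Their means differ by
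at most $\eta'\sqrt d$ in Frobenius norm. The row covariance of the second
matrix is $\kappa^2(\Gamma U)^\top\Gamma U\succeq\kappa^2\sigma^2I$, and that of
the first lies between $(1-\eta'/\sigma)^2$ and $(1+\eta'/\sigma)^2$ times it.
So the KL divergence between them is $O\big(md\,\eta'^2/(\kappa\sigma)^2\big)$.
By Pinsker's inequality their total variation distance is at most $\delta/5$
when $c$ is small enough. Adding the two failure probabilities and
\eqref{eq:noise}, we get $\TV(WHU,SU)\le4\delta/5$. Since
$\log(M'/\eta')=O(\log(nmdM/\delta))$, the stated value of $B$ suffices.

\section{Proof of Proposition \ref{p:lower}}\label{a:lower}

Let $p$ be a prime with $k^2/\delta\le p=O(k^2/\delta)$. Let
$\xi=(1,t,\dots,t^{2k-1})\bmod p$, with $t$ uniform in $\Z_p$. For $2\le j\le k$
consider two inputs: $X$ has $j$ ones, and $X'$ has one entry equal to $2$ and
$j-2$ ones. All other entries are zero.

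Any $2k$ distinct Vandermonde columns are linearly independent modulo $p$. So a
value of $SX$ arising from distinct parameters $t$ differs from every value of
$SX'$ arising from distinct parameters. Hence
$\TV(SX,SX')\ge1-k^2/p\ge1-\delta$. A procedure as in the proposition therefore
forces
\begin{align}
\TV(HX,HX')\ge1-3\delta.\label{eq:far}
\end{align}
A table with $L$ levels is a function of a table with infinitely many, so we may
assume $L=\infty$.

Take the largest $j\le k$ with $\binom j2\le B$. Let $\mathcal T$ be the set of
tables with a $2$ in one cell of the first level, a $1$ in $j-2$ other cells,
and zeros elsewhere. Two given rows share a cell with probability $1/(3B)$, so
\[\Pr(HX'\in\mathcal T)\ge\frac12-\binom j2\frac1{3B}\ge\frac16.\]
A first-level cell has probability $1/(2B)$. Counting the assignments of rows to
cells gives, for each $T\in\mathcal T$,
\[\Pr(HX=T)=\binom j2\frac1{2B}\,\Pr(HX'=T).\]
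Thus $1-\TV(HX,HX')\ge\binom j2/(12B)$, and \eqref{eq:far} gives
$\binom j2\le36\delta B\le B/3$. If $j<k$, then maximality of $j$ gives
$\binom j2\ge\frac13\binom{j+1}2>B/3$, a contradiction. So $j=k$ and
$B\ge k(k-1)/(72\delta)$.

\section{Drawing the sparse components}\label{a:draw}

The proof of Lemma~\ref{l:sparse} is constructive. Given the probabilities of
$\mu$, the greedy selection and the decomposition of $\mu$ into at most $|A|$
vertices take $\poly(|A|)$ arithmetic operations. Once this list is stored, $W$
can be drawn in time $\poly(a,L,B)$. Two special cases need much less.

\subsection{Independent entries}

Let $A=\Z_q^m$ and $\mu=\mu_1\otimes\dots\otimes\mu_m$. Apply
Lemma~\ref{l:sparse} to each $\mu_c$ on $\Z_q$, at total cost
$m\cdot\poly(q)$. A character of $A$ is a product of characters of single
coordinates, and its variance is at least that of each factor. So the characters
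kept for the $m$ coordinates together satisfy \eqref{eq:basis}, and there are at
most $a=m\log_2q$ of them.

Draw independent components $\lambda^{(c)}$ of $\mu_c$ and independent uniform
offsets $u_c\in[0,1)$. Let $f_c:[0,1)\to\Z_q$ be a step function that takes each
atom of $\lambda^{(c)}$ on one interval, of length equal to its probability. Let
$\lambda$ be the distribution of the vector
$\big(f_c(u_c+t\bmod1)\big)_{c\in[m]}$ for uniform $t\in[0,1)$. As $t$ goes
around the circle, each coordinate changes at most $3\log_2q$ times, so
$\lambda$ has at most $3a$ atoms. Its marginals are the $\lambda^{(c)}$, so it
matches $\mu$ on all kept characters and is $2a^2$-close to $\mu$ by the proof
of Lemma~\ref{l:sparse}. For each fixed $t$ the vector has distribution $\mu$,
so $\E[\lambda]=\mu$.

\subsection{Random signs (proof of Corollary \ref{c:signs})}

Let $q=2nM+1$, $A=\Z_q^m$ and $G=\Z_q^{m\times d}$, and let $\mu$ be uniform on
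$\{\pm1\}^m$. Draw $v\sim\mu$ and let $\lambda$ be uniform on $\{v,-v\}$. For
the character $\chi(v)=e^{\mathrm i\theta^\top v}$ we have
$\hat\lambda(\chi)=\cos(\theta^\top v)$ and
$\hat\mu(\chi)=\prod_c\cos\theta_c$. Shifting one $\theta_c$ by $\pi$ negates
both expressions, so we may assume $\theta\in[-\pi/2,\pi/2]^m$. Both then lie in
$[1-m\|\theta\|_2^2/2,\,1]$, and $\cos^2\theta_c\le e^{-\theta_c^2}$. Hence
\[
|\hat\lambda(\chi)-\hat\mu(\chi)|\le2m\min\{1,\|\theta\|_2^2\},\qquad
V_\mu(\chi)\ge1-e^{-\|\theta\|_2^2}\ge\tfrac12\min\{1,\|\theta\|_2^2\}.
\]
So $\lambda$ is $4m$-close to $\mu$. The columns of $S'$ define $R$ independent
such components, and given $S'$ the columns of $S'\Pi$ are i.i.d.\ from their
average. Both $SX$ and $S'\Pi X$ are determined by their residues modulo $q$.
Theorem~\ref{t:pool} with $K=4m$ and $h=md\ln q$ gives the claim.

\end{document}
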